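\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[algo2e,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\ot}{\tilde{O}}
\newcommand{\sparsify}{\textsc{Sparsify}}
\newcommand{\pick}{\textsc{Pick}}
\newcommand{\cL}{\mathcal{L}}

\title{A Communication Lower Bound for\\ Deterministic Massively Parallel Ruling Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every \textit{deterministic} $\poly\log n$-round algorithm for the $\beta$-ruling set problem in the Massively Parallel Computation model sends $n^2/\poly\log n$ words in the worst case, when the edges are initially partitioned arbitrarily among the machines and $n$ is a power of two.
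The bound is unconditional and holds for every $\beta$.
It holds even on simple graphs whose minimum degree is within a constant factor of their average degree, where a \textit{randomized} algorithm finds a 2-ruling set with probability $0.99$ using $O(1)$ rounds and $O(n)$ words.
Thus the deterministic 2-ruling set algorithms of Pai and Pemmaraju (PODC 2022) and of Giliberti and Parsaeian (DISC 2024) have optimal worst-case communication among $\poly\log n$-round deterministic algorithms, up to polylogarithmic factors.
\end{abstract}

\section{Introduction}
In the Massively Parallel Computation (MPC) model with $\ot(n)$ memory per machine, many graph algorithms have been derandomized with no loss in round complexity.
Ruling sets are a good example.
A \textit{$\beta$-ruling set} of a graph $G=(V,E)$ is an independent set that has a member within distance $\beta$ of every vertex.
The algorithm of Kothapalli and Pemmaraju~\cite{KP12} finds a 2-ruling set by repeating a step called \sparsify, which samples a vertex set that induces few edges and dominates all vertices of high degree.
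Pai and Pemmaraju~\cite{PP22} derandomized this step and obtained an $O(\log\log n)$-round algorithm.
The round complexity was later reduced to $O(1)$, first with randomness~\cite{CKPU23} and then without~\cite{GP24}.
These deterministic algorithms keep each neighborhood on a single machine, and bringing an arbitrary input into that form moves all $m$ edges across the network.
Random sampling needs no such step, so one may hope to improve their \textit{communication}.

In this paper we show that only a polylogarithmic improvement is possible.
Let $n$ be a large power of two and let $r\le n^{1/5}$.
For any $\beta$, a deterministic $r$-round algorithm for $\beta$-ruling sets must send
\[
\Omega\!\left(\frac{m}{r^2\log^7 n}\right)-O(n)
\]
words on some edge-partitioned $m$-edge graph (Theorem~\ref{thm:mpc}).
Up to constant factors, $m$ can be anything between $n\log^2 n$ and $n^2/(r^2\log^6 n)$.
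The algorithm of~\cite{GP24} runs in $O(1)$ rounds with linear total memory, and so sends $O(m+n)$ words.
Our bound places no limit on local memory or computation, and it holds even if every message is shown to all machines for free.
It also holds under the promise that every degree is at least $1/100$ of the average.
Under this promise one random sample solves the problem with $O(n)$ words.
On the densest instances, with $r=\poly\log n$, determinism therefore costs a factor of $n/\poly\log n$.

The proof is an adversary argument.
In our instances each machine holds a matching that touches a small fraction of the vertices.
While the machines speak, the adversary lets all their matchings crowd into one small random vertex set, so that the edges they reveal say little about the rest of the graph.
No single machine can notice this, because its own input keeps exactly the right distribution.
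The difficulty is that such a crowded graph violates the degree promise, and the algorithm must never be able to rule out the graphs that satisfy it.
Our main technical contribution is a coupling (Lemma~\ref{lem:couple}) that confines a machine's input to a shared random structure while retaining \textit{lower} bounds on all its marginals, conditioned on that structure.
We use it in every round to keep degrees high, and once more at the end to create a component that the output misses.

\subsection{The MPC and Blackboard Models}\label{sec:models}
In the \textit{MPC model} the edges of a simple graph on the vertex set $[n]$ are partitioned arbitrarily among at most $\poly(n)$ machines.
In each synchronous round the machines compute locally and exchange messages, each consisting of one or more words of $\Theta(\log n)$ bits.
At the end, each element of the output is reported by one machine.
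In the \textit{linear memory} regime a machine stores, sends, and receives $\ot(n)$ words per round.
We measure the total number of words sent.

In the \textit{blackboard model} the input is partitioned in the same way.
In each round all machines simultaneously write a binary string, possibly empty, on a public board.
A machine's string depends on its input and on what was written in earlier rounds.
The output is a function of the final board, and the cost is the total length of the strings.
An $r$-round MPC algorithm that sends $w$ words and outputs $O(n)$ words yields an $(r+1)$-round blackboard protocol of cost $O((w+n)\log n)$.
The machines write their messages, with addresses and lengths, and then write their outputs.
Machines that hold no input can be simulated from the board.

Our lower bound uses the edge partition in an essential way.
It does not apply to the Congested Clique, where every node starts with its whole neighborhood.

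\subsection{Other Related Work}
We know of no earlier unconditional $n^{1+\Omega(1)}$ bound on the communication of multi-round MPC algorithms for 2-ruling sets.
In the blackboard model, Konrad, Robinson, and Zamaraev~\cite{KRZ21} prove an $\Omega(n)$ bound for maximal independent set (MIS), and Assadi, Kol, and Zhang~\cite{AKZ22} prove a round--communication trade-off for MIS when each player holds a neighborhood.
Closest in spirit is the result of Braverman and Oshman~\cite{BO17} that $M$-party set disjointness needs $\tilde\Omega(nM^{1/r}/r^4)$ bits in $r$ rounds.
For point-to-point messages, $\tilde\Omega(nM)$ bounds are known for several graph problems~\cite{PVZ12,WZ13}.
All of these bounds hold for randomized protocols, whereas our instances are easy for them.
Ruling sets have also been studied with respect to round lower bounds in \textsc{Local}~\cite{BBO20} and message complexity in \textsc{Congest}~\cite{PPPRR17}.
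Recent deterministic substitutes for sampling in MPC are given in~\cite{CDMV26}.

The idea that deterministic protocols confuse overlapping inputs with diverse ones appears in the strong fooling sets of Chakrabarti and Kale~\cite{CK16}.
We use the density-restoring partition of G\"o\"os, Pitassi, and Watson~\cite{GPW17} and the spread lemma~\cite{ALWZ21,FKNP21}.
Lovett, Meka, Mertz, Pitassi, and Zhang~\cite{LMMPZ22} combined these two tools to prove two-party lifting theorems.
Our Lemma~\ref{lem:lists} is a form of the spread lemma.
Its proof follows the resampling argument of Mossel, Niles-Weed, Sun, and Zadik~\cite{MNSZ22}, with an entropy estimate in the spirit of Tao~\cite{Tao20} in place of their truncated second moment.

\subsection{Technical Preliminaries}
Let $J$ be a finite set of coordinates, and let each $e\in J$ have an alphabet $\Sigma_e$ of size $Q$.
Put $\eta=1/(4Q)$ and $\theta=(1+\eta)/Q$.

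\begin{definition}
A nonempty set $X\subseteq\prod_{e\in J}\Sigma_e$ is \emph{dense} if a uniform $x\in X$ satisfies $\Pr[x_T=a]\le\theta^{|T|}$ for all $T\subseteq J$ and all values $a$.
\end{definition}

\noindent
We take $\eta$ this small so that density also gives a lower bound. For all $e\in J$ and $\sigma\in\Sigma_e$,
\begin{equation}\label{eq:marginal}
\Pr[x_e=\sigma]\ \ge\ 1-(Q-1)\theta\ =\ \theta-\eta\ \ge\ \frac{3}{4Q}.
\end{equation}
The next lemma is from~\cite{GPW17}.

\begin{lemma}\label{lem:partition}
Every nonempty $X\subseteq\prod_{e\in J}\Sigma_e$ has a partition $X^1,X^2,\ldots$ with sets $T_1,T_2,\ldots\subseteq J$ such that $X^j$ is constant on $T_j$, is dense on $J\setminus T_j$, and satisfies $|X^j|\ge\theta^{|T_j|}\,|X^j\cup X^{j+1}\cup\cdots|$.
\end{lemma}
\begin{proof}
Choose an inclusion-maximal $T$, possibly empty, for which some value $a$ has $\Pr[x_T=a]\ge\theta^{|T|}$.
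By maximality, $\{x\in X: x_T=a\}$ is dense on $J\setminus T$.
Remove this part from $X$ and repeat.
\end{proof}

\noindent
We also need a standard tail bound.

\begin{lemma}\label{lem:tail}
Let $Z_1,Z_2,\ldots$ be finitely many $0/1$ variables revealed during a random process.
Suppose that $\Pr[Z_j=1\mid\text{past}]\ge\rho_j\ge0$, where $\rho_j$ is determined by the past.
Then $\sum_j Z_j\ge\frac12\sum_j\rho_j-3\ln n$ with probability at least $1-n^{-3}$.
\end{lemma}
\begin{proof}
We have $\E[\exp(-Z_j)\mid\text{past}]\le1-\rho_j/2\le\exp(-\rho_j/2)$.
Hence $\E[\exp(\sum_j(\rho_j/2-Z_j))]\le1$, and Markov's inequality gives the claim.
\end{proof}

\paragraph*{Notation:}
Throughout, $n$ is a sufficiently large power of two, $\log$ has base 2, and
\[
\delta=n^{-10},\qquad k=240\log n,\qquad N=k^3 .
\]
We always have $|J|\le n$ and $100\le Q\le n$.
A \textit{$p$-random} subset contains each element independently with probability $p$.
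An \textit{$\infty$-ruling set} is an independent set that meets every connected component.
Every $\beta$-ruling set is an $\infty$-ruling set.

\section{Deterministic Ruling Set Lower Bound}
The proof has three parts: (i) we couple the input of a machine with random vertex sets that are shared by all machines, (ii) we use the coupling to choose the contents of the board round by round, and (iii) we show that if the board is short, then no output is correct for all the inputs consistent with it.

We first describe the instances.
Fix the number of rounds $r\ge1$, and let $q$ and $M+1$ be powers of two with
\begin{equation}\label{eq:params}
8rN\le q\le n^{1/4}\qquad\text{and}\qquad q\log^2 n\le M<n/q .
\end{equation}
Split the $n$ vertices into \textit{groups} of $q$ vertices, and split the groups into \textit{blocks} of $M+1$ groups.
A \textit{slot} is a pair $e=AB$ of distinct groups in the same block.
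Its alphabet is $\Sigma_e=A\times B$, so $Q=q^2$.
Since $M+1$ is even, the slots can be partitioned into $M$ perfect matchings $F_1,\ldots,F_M$ of the groups.
All of this structure is public.

An \textit{instance} gives machine $i\in[M]$ one edge $x_e\in\Sigma_e$ for each slot $e\in F_i$.
Thus each machine holds a matching with $n/(2q)$ edges.
The resulting graph is simple, has $m=nM/(2q)$ edges, and has average degree $M/q$.
The instance is \textit{legal} if its minimum degree is at least $M/(100q)$.

\subsection{Correlating the Machines via Shared Random Sets}
We begin by showing that a uniform element of a dense set can be assembled from short random lists.

\begin{lemma}\label{lem:lists}
Let $X\subseteq\prod_{e\in J}\Sigma_e$ be dense.
A uniform $x\in X$ can be coupled with independent uniform lists $L_e\in\Sigma_e^k$, $e\in J$, so that with probability at least $1-\delta$, every $x_e$ occurs in $L_e$.
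\end{lemma}
\begin{proof}
View each element of $X$ as a subset of the disjoint union $U$ of the alphabets.
Call a random set $R\subseteq U$ \textit{spread} if $\Pr[T\subseteq R]\le(2/Q)^{|T|}$ for all $T\subseteq U$.
A uniform element of $X$ is spread.
Let $p=12/Q$.

\textit{One step.}
Let $R$ be spread, with law $\nu$, and let $W$ be an independent $p$-random set, with law $\pi$.
Put $Y=R\cup W$, and draw $R'$ afresh from the conditional law of $R$ given $Y$.
Since $R'\subseteq Y$, we have $R'\setminus W\subseteq R\cap R'$.
We claim that
\begin{equation}\label{eq:halve}
\E|R\cap R'|\le\tfrac12\E|R| .
\end{equation}
Let $z(y)=\sum_{a\subseteq y}\nu(a)p^{-|a|}$.
For $a\subseteq y$ we have $\Pr[Y=y\mid R=a]=\pi(y)p^{-|a|}$.
Therefore $\Pr[Y=y]=\pi(y)z(y)$, and $R'$ equals $a\subseteq Y$ with probability $\nu(a)p^{-|a|}/z(Y)$.
By Jensen's inequality,
\[
\E\bigl[|R\cap R'|\bigm| R,W\bigr]\le\log\E\bigl[2^{|R\cap R'|}\bigm| R,W\bigr]=\log z'-\log z(Y),
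\qquad z'=\sum_{a\subseteq Y}\nu(a)p^{-|a|}2^{|a\cap R|}.
\]
The quantity $\E[\log z(Y)]$ is the relative entropy of the law of $Y$ with respect to $\pi$, so it is nonnegative.
Given $R$, the event $a\subseteq Y$ has probability $p^{|a\setminus R|}$.
Hence
\[
\E[z'\mid R]=\sum_a\nu(a)(2/p)^{|a\cap R|}\le\sum_{T\subseteq R}(2/Q)^{|T|}(2/p)^{|T|}=(4/3)^{|R|}.
\]
A second use of Jensen's inequality gives $\E[\log z']\le\log(4/3)\,\E|R|$, which proves~\eqref{eq:halve}.

\textit{Iteration.}
Let $t=12\log n$.
Take a uniform $x^0\in X$ and $p$-random sets $W_1,\ldots,W_t$, all independent.
Write $R_j=x^j\setminus(W_1\cup\cdots\cup W_j)$.
For $j=1,\ldots,t$, draw $x^j$ afresh from the conditional law of $x^{j-1}$ given $W_1,\ldots,W_{j-1}$ and $R_{j-1}\cup W_j$.
Every $x^j$ is then uniform on $X$.
Conditioned on $W_1,\ldots,W_{j-1}$, this is the step above with $R=R_{j-1}$, $W=W_j$, and $R'=x^j\setminus(W_1\cup\cdots\cup W_{j-1})$.
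In particular $R_j\subseteq R_{j-1}\subseteq\cdots\subseteq x^0$.
As $x^0$ is independent of the $W$'s, the set $R_{j-1}$ is indeed spread under this conditioning.
So~\eqref{eq:halve} gives $\E|R_t|\le n2^{-t}$.
Thus $x=x^t$ lies in $W^*=W_1\cup\cdots\cup W_t$ except with probability $n2^{-t}$.

\textit{Lists.}
Let $\lambda=-tQ\ln(1-p)\le13t$.
The sets $W^*\cap\Sigma_e$ are independent.
Each is distributed as the set of values among the first $\mathrm{Poisson}(\lambda)$ terms of an infinite uniform sequence over $\Sigma_e$.
Extend the coupling by such sequences, and let $L_e$ consist of the first $k=20t$ terms.
A $\mathrm{Poisson}(\lambda)$ variable exceeds $k$ with probability at most $\exp(\lambda)2^{-k}\le2^{-t}$.
The total failure probability is at most $2n2^{-t}\le\delta$.
\end{proof}

Each machine will take its lists from a random structure that it shares with the other machines.
The following definition says what we need from this structure.

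\begin{definition}
A \emph{sampler} for $\Sigma_e$ is a pair $(S_e,\tau_e)$ of finite random variables such that $\tau_e=(\tau_e^1,\ldots,\tau_e^N)$ is uniform on $\Sigma_e^N$, and the entries of $\tau_e$ are exchangeable given $S_e$.
We write $P_e$ for the conditional law of $\tau_e^1$ given $S_e$.
\end{definition}

\begin{lemma}\label{lem:couple}
Let $X\subseteq\prod_{e\in J}\Sigma_e$ be dense, let $(S_e,\tau_e)$, $e\in J$, be independent samplers, and let $S=(S_e)_{e\in J}$.
A uniform $x\in X$ can be coupled with $S$ so that:
\begin{enumerate}
\item[(a)] with probability at least $1-\delta$, we have $P_e(x_e)>0$ for all $e\in J$, and
\item[(b)] with probability at least $1-\delta$ over $S$, we have $\Pr[x_e\in D\mid S]\ge(P_e(D)-\delta)/4$ for all $e\in J$ and $D\subseteq\Sigma_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the coupling of Lemma~\ref{lem:lists}, let $\pos_e$ be the first position of $x_e$ in $L_e$, or $\bot$ if there is none.
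Then shuffle each list by an independent uniform permutation, moving $\pos_e$ along with it.
The lists are still independent and uniform, and the joint law is now invariant under reordering any list.
Let \pick\ be the random map that takes the lists and draws $(x,\pos)$ from its conditional law.

We define the coupling by applying \pick, with fresh randomness, to the first $k$ entries of every $\tau_e$.
The resulting $x$ is uniform on $X$.
Every entry of $\tau_e$ has conditional law $P_e$, and so lies in the support of $P_e$.
This proves (a).

For (b), fix $e$.
Given $S$, the sequences $\tau_{e'}$ are independent and each is exchangeable.
So $\Pr[\pos_e=j,\ \tau_e^j=\sigma\mid S]$ is the same for all $j\le k$, and
\begin{equation}\label{eq:sym}
\Pr[x_e=\sigma,\ \pos_e\ne\bot\mid S]=k\cdot\Pr[\pos_e=1,\ \tau_e^1=\sigma\mid S].
\end{equation}
By~\eqref{eq:marginal}, the left side has expectation at least $3/(4Q)-\delta\ge1/(2Q)$.
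Since $\tau_e^1$ is uniform,
\begin{equation}\label{eq:first}
\Pr[\pos_e=1\mid\tau_e^1=\sigma]\ge\frac1{2k}\qquad\text{for every }\sigma\in\Sigma_e .
\end{equation}

We must show that a bound of this kind survives conditioning on $S$.
Cut every $\tau_{e'}$ into $k^2$ segments of length $k$.
For $c=1,\ldots,k^2$, form a system of lists from the $c$-th segments, but replace the first entry of the list at $e$ by $\tau_e^1$.
The first system is the one used in the coupling.
Apply \pick\ independently to all systems, and let $Y$ be the fraction of them that return $\pos_e=1$.

Given only $\tau_e^1$, the systems are independent and identically distributed.
By~\eqref{eq:first} and the Chernoff bound,
\[
\Pr[Y<1/(4k)]\le\exp(-k/16)\le n^{-21}.
\]
Given both $S$ and $\tau_e^1$, the systems need not be independent, but by exchangeability they still have the same law.
Therefore
\[
\Pr[\pos_e=1,\ \tau_e^1=\sigma\mid S]=\E\bigl[Y\cdot\mathbf 1\{\tau_e^1=\sigma\}\bigm| S\bigr]\ge\frac1{4k}\Pr\bigl[\tau_e^1=\sigma,\ Y\ge 1/(4k)\bigm| S\bigr].
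\]
Let $b_e=\Pr[Y<1/(4k)\mid S]$.
Summing over $\sigma\in D$ and using~\eqref{eq:sym} gives $\Pr[x_e\in D\mid S]\ge(P_e(D)-b_e)/4$.
Finally, $\E[\sum_e b_e]\le n^{-20}=\delta^2$.
By Markov's inequality, all the $b_e$ are at most $\delta$ with probability at least $1-\delta$.
\end{proof}

We use two samplers.
In both, every group $A$ has a random subset $S_A\subseteq A$, these subsets are independent, and $S_e=(S_A,S_B)$ for the slot $e=AB$.
The slots of one machine involve disjoint pairs of groups, so their variables $S_e$ are independent.
We may therefore draw the sets $S_A$ once, and then let each machine independently draw its $x$ from the conditional law given by Lemma~\ref{lem:couple}.
For a vertex $v\in A$, we write $P_e(v)$ for the $P_e$-probability that $v$ is an endpoint.

\begin{lemma}[Windows]\label{lem:window}
Suppose each group is labeled \emph{light} or \emph{heavy}.
Let $S_A$ be a uniform $N$-element subset of $A$ if $A$ is light, and let $S_A=A$ if $A$ is heavy.
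Every slot $e=AB$ has a sampler in which $P_e$ is supported on $S_A\times S_B$, and $P_e(v)=1/q$ for every vertex $v$ of a heavy group of $e$.
\end{lemma}
\begin{proof}
Draw $\tau_e$ uniformly.
For a light group of $e$, take the endpoints of $\tau_e$ in that group and add uniformly random other vertices of the group until there are $N$.
By symmetry, $(S_A,S_B)$ has the required law.
The construction ignores the order of the entries, so they are exchangeable given $S_e$.
The endpoints in a heavy group are uniform and independent of $S_e$.
\end{proof}

\begin{lemma}[Cuts]\label{lem:cut}
Suppose each group $A$ has a specified subset $A^\circ$ of size $0$ or $q/2$.
Let $S_A$ be a uniform subset of $A^\circ$ of size $|A^\circ|/2$.
Every slot $e=AB$ has a sampler with the following properties.
\begin{enumerate}
\item Every edge in the support of $P_e$ has both endpoints in $S_A\cup S_B$, or neither.
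\item If $A^\circ=\emptyset$ or $B^\circ\ne\emptyset$, then $P_e(v)\ge3/(8q)$ for all $v\in A$. The same holds with $A$ and $B$ exchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $\tau_e$ uniformly.
Call an entry \textit{eligible} if it lies in $A^\circ\times B^\circ$ and shares no endpoint with any other entry.
\textit{Select} each eligible entry independently with probability $1/2$.
Let $S_A$ contain the endpoints in $A$ of the selected entries.
Fill it up to size $|A^\circ|/2$ with uniformly random vertices of $A^\circ$ that lie on no entry.
This is possible because $N\le q/8$.
Define $S_B$ in the same way.
The entries are exchangeable given $S_e$, and the first property holds by construction.

The construction is invariant under all permutations of $A$ and of $B$ that preserve $A^\circ$ and $B^\circ$.
These act transitively on the possible values of $(S_A,S_B)$, so this pair has the required law.
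For the same reason, the $P_e$-probability of each of the classes $S_A$, $A^\circ\setminus S_A$, and $A\setminus A^\circ$ does not depend on the value of $S_e$, and it is shared equally within the class.
So it suffices to compute the unconditional probability that the endpoint of $\tau_e^1$ in $A$ falls in each class.

Every vertex of $A\setminus A^\circ$ gets exactly $1/q$, which settles the case $A^\circ=\emptyset$.
Suppose that $A^\circ$ and $B^\circ$ are both nonempty.
The endpoint lies in $S_A$ exactly when $\tau_e^1$ is selected.
This has probability between $\frac18(1-2N/q)\ge\frac3{32}$ and $\frac18$.
Hence the endpoint lies in $A^\circ\setminus S_A$ with probability at least $\frac38$.
Both classes have $q/4$ vertices, which gives the second property.
\end{proof}

\subsection{Applying the Coupling Round by Round}
Fix a deterministic $r$-round blackboard protocol.
Wherever a message is undefined, because the situation never arises on a legal instance, define it to be empty.

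The adversary is shown in Algorithm~\ref{alg:adv}.
It maintains a set $X_i$ of possible inputs for each machine $i$.
Each slot of $F_i$ is either \textit{fixed} or \textit{free}.
All members of $X_i$ agree on the fixed slots, and we call their common values the \textit{fixed edges}.
On the free slots, $X_i$ is dense.
The windows keep the fixed edges within a small part of each light group.
If this went on for too long, the other vertices of the group could no longer reach a high degree.
So a group that is running out of free slots is declared heavy, and from then on its fixed edges are spread over all its vertices.

\RestyleAlgo{boxruled}
\begin{algorithm2e}[ht]\caption{\textsc{Adversary}\label{alg:adv}}
Let $X_i=\prod_{e\in F_i}\Sigma_e$ for all $i$. All slots are free and all groups are light\\
Split the machines into four batches of at most $(M+1)/4$ machines each\\
\For{each round, and each of the four batches in turn}{
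  Draw fresh independent windows $S_A$ for all groups, as in Lemma~\ref{lem:window}\\
  \For{each machine $i$ of the batch}{
    Call a free slot of $F_i$ \emph{forced} if it contains a heavy group\\
    Split $X_i$ into \emph{cells} by the message of $i$ in this round and the values of the forced slots\\
    Split each cell into \emph{parts} by applying Lemma~\ref{lem:partition} to the remaining free slots\\
    Draw $x\in X_i$ from its conditional law given the windows, as in Lemma~\ref{lem:couple}\\
    Replace $X_i$ by the part containing $x$, and call the slots in this part's set $T_j$ \emph{leaked}\\
    Mark the forced slots and the leaked slots as fixed\\
  }
  Declare heavy every light group that has at least $M/4$ fixed slots\\
}
\end{algorithm2e}

At the end, all instances in $X_1\times\cdots\times X_M$ produce the same board.
Let $C$ be the number of bits on it.
For a group $A$, let $u(A)$ be the number of its slots that are free at the end, and let $h(A)$ be the number that were fixed while $A$ was heavy.
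A light group has $u(A)>3M/4$.
A group that has just been declared heavy has fewer than $M/4+(M+1)/4$ fixed slots, because each machine owns one of its slots.
So every group satisfies
\begin{equation}\label{eq:reserve}
h(A)+u(A)\ge M/3 .
\end{equation}
Put $\rho=1/(12q)$, and note that $(3/(8q)-\delta)/4\ge\rho$.

\begin{lemma}\label{lem:outcome}
Some execution of Algorithm~\ref{alg:adv} ends with the following properties.
\begin{enumerate}
\item In every light group, at most $q/2$ vertices lie on fixed edges.
\item Every vertex of every group $A$ lies on at least $\rho\,h(A)/2-3\ln n$ fixed edges.
\item At most $8q^2C+84q^2rM\log n$ slots are leaked.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider one of the $rM$ steps in which a machine $i$ is processed, and condition on the history before its batch.
This history determines the cells and the parts, and $x$ is uniform on $X_i$.
Let $f$ be the number of forced slots, and let $\ell$ be the length of the message sent on input $x$.
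Each of the following four events has probability at most $\delta$.
\begin{itemize}
\item The conclusion of Lemma~\ref{lem:couple}(a) fails.
\item The conclusion of Lemma~\ref{lem:couple}(b) fails.
\item The cell of $x$ has fewer than $\delta2^{-2\ell-1}Q^{-f}|X_i|$ elements.
Indeed, at most $2^\ell Q^f$ cells have a message of length $\ell$, and $\sum_{\ell\ge0}2^{-\ell-1}=1$.
\item The part of $x$, together with all later parts of its cell, makes up less than a $\delta$ fraction of the cell.
Indeed, the parts with this property form a final segment, whose union is less than a $\delta$ fraction of the cell.
\end{itemize}

Next fix a vertex $v$ of a group $A$.
Reveal the windows of each batch first, and then the draws of its machines one at a time.
Let $Z_j$ indicate that step $j$ fixes an edge at $v$.
Put $\rho_j=\rho$ if $A$ is heavy, the current machine's slot at $A$ is free, and the windows satisfy Lemma~\ref{lem:couple}(b) for this machine.
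Otherwise put $\rho_j=0$.
When $\rho_j=\rho$ the slot is forced, so Lemma~\ref{lem:window} gives $\Pr[Z_j=1\mid\text{past}]\ge(1/q-\delta)/4\ge\rho$.
Thus Lemma~\ref{lem:tail} applies.

Since $4\delta rM+n\cdot n^{-3}<1$, some execution avoids the four events in every step and satisfies the conclusion of Lemma~\ref{lem:tail} for every $v$.
In this execution $\sum_j\rho_j=\rho\,h(A)$, which gives the second property.
Every fixed edge has its endpoints in the windows of the batch that fixed it.
A group that is still light has had $4r$ windows of size $N$, and $4rN\le q/2$.
This gives the first property.

For the third property, let $\Phi_i=u_i\log Q-\log|X_i|$, where $u_i$ is the current number of free slots of machine $i$.
This potential starts at zero and is never negative.
In a step that leaks the set $T$, the new $X_i$ is at least a fraction $\theta^{|T|}\delta^2 2^{-2\ell-1}Q^{-f}$ of the old one, and $u_i$ drops by $f+|T|$.
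So $\Phi_i$ grows by at most
\[
2\ell+1+2\log(1/\delta)-|T|\log(1+\eta)\ \le\ 2\ell+21\log n-\eta|T| .
\]
Summing over all steps and using $1/\eta=4q^2$ proves the property.
\end{proof}

From now on we fix such an execution.
The next lemma completes it to a legal instance, with a cut that we are allowed to place.

\begin{lemma}\label{lem:complete}
Let $\cL$ be a possibly empty set of light groups, each of which has at least $M/3$ free slots to other groups of $\cL$.
Then there are an instance in $X_1\times\cdots\times X_M$ with minimum degree at least $M/(100q)+1$, and a vertex set $K$ that no edge of this instance leaves, such that $K$ consists of exactly $q/4$ vertices from each group of $\cL$.
\end{lemma}
\begin{proof}
For $A\in\cL$, let $A^\circ$ be a set of $q/2$ vertices of $A$ that lie on no fixed edge.
For all other groups let $A^\circ=\emptyset$.
Draw the sets $S_A$ of Lemma~\ref{lem:cut}, and let $K$ be their union.
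Given these sets, draw the inputs of the machines independently by Lemma~\ref{lem:couple}.
With probability at least $1-2\delta M$, both conclusions of that lemma hold for every machine.
In that case no edge of a free slot leaves $K$.
The fixed edges do not touch $K$.

Consider a vertex $v$ of a group $A$.
Call a free slot at $A$ \textit{useful} if $A\notin\cL$, or if both its groups are in $\cL$.
By~\eqref{eq:reserve} and the assumption on $\cL$, the number of useful slots at $A$ plus $h(A)$ is at least $M/3$.
Condition on sets $S_A$ for which Lemma~\ref{lem:couple}(b) holds for every machine.
The slots at $A$ belong to different machines.
By Lemma~\ref{lem:cut}, each useful slot independently gives $v$ an edge with probability at least $\rho$.
Now apply Lemma~\ref{lem:tail} and add the fixed edges from Lemma~\ref{lem:outcome}.
With probability at least $1-n^{-3}$, the degree of $v$ is at least
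\[
\frac\rho2\cdot\frac M3-6\ln n=\frac{M}{72q}-6\ln n\ge\frac{M}{100q}+1,
\]
where we used $M/q\ge\log^2n$.
A union bound over the vertices completes the proof.
\end{proof}

\subsection{The Cost of Deterministic Ruling Sets}

\begin{theorem}\label{thm:board}
Let $n$ be a sufficiently large power of two, and let $q$ and $M+1$ be powers of two that satisfy~\eqref{eq:params}.
Every deterministic $r$-round blackboard protocol that outputs an $\infty$-ruling set on all legal instances writes more than $m/(2048q^2)$ bits on some legal instance.
\end{theorem}
\begin{proof}
Suppose not.
Take the execution of Lemma~\ref{lem:outcome}, and let $I$ be the output for its board.
Lemma~\ref{lem:complete} with $\cL=\emptyset$ gives a legal instance $G_0$ that produces this board, so $C\le m/(2048q^2)$.
By~\eqref{eq:params} we have $512\cdot84\,r\log n\le q$ and $q^4\le n$.
Hence $84q^2rM\log n\le nM/(512q)=m/256$, and at most $m/128$ slots are leaked.
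There are $m$ slots in all, and at most $M^2$ in each block.
So some block has at most $M^2/128$ leaked slots.
We work in this block.

\textit{At most $M/8$ groups of the block are heavy.}
Otherwise, consider the first batch after which more than $M/8$ of them are heavy.
When each of these groups was declared heavy, it had at least $M/4$ fixed slots.
At most $M/8$ of them had been forced, since a forced slot of a light group leads to a group that is already heavy.
So each of these groups has at least $M/8$ leaked slots.
The block then has more than $\frac12(M/8)^2=M^2/128$ leaked slots, a contradiction.

\textit{Fewer than $M/4+1$ light groups of the block meet $I$.}
Suppose that $I$ contains $a\in A$ and $b\in B$, where $AB\in F_i$ is a free slot.
By~\eqref{eq:marginal}, some input in $X_i$ contains the edge $ab$.
Give this input to machine $i$ in $G_0$.
Every degree drops by at most one, so the instance is still legal.
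The board is unchanged, but $I$ is not independent, a contradiction.
Hence any two groups of the block that meet $I$ share a fixed slot.
The claim follows because a light group has fewer than $M/4$ fixed slots.

Let $\cL$ be the set of light groups of the block that do not meet $I$.
At most $3M/8+1$ groups of the block lie outside $\cL$.
So $\cL$ is nonempty, and each of its groups has at least $3M/4-3M/8-1\ge M/3$ free slots to other groups of $\cL$.
Lemma~\ref{lem:complete} now gives a legal instance with the same board, and a nonempty set $K$, disjoint from $I$, that no edge leaves.
Thus $I$ misses a component of this instance, which is the final contradiction.
\end{proof}

We now return to the MPC model and compare this bound with the cost of random sampling.

\begin{theorem}\label{thm:mpc}
Let $n$ be a sufficiently large power of two and let $1\le r\le n^{1/5}$.
Let $q=\Theta(r\log^3n)$ be the least power of two that is at least $8(r+2)N$.
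Let $M+1$ be a power of two with $q\log^2n\le M<n/q$, and consider the legal instances with $m=nM/(2q)$ edges.
\begin{enumerate}
\item For every $\beta$, a deterministic $r$-round MPC algorithm that computes a $\beta$-ruling set on all these instances sends $\Omega(m/(r^2\log^7n))-O(n)$ words on one of them.
For $M=n/q-1$ this is $\Omega(n^2/(r^4\log^{13}n))$.
\item The same bound holds for computing a spanning forest.
If $M\ge(100q)^6$, it also holds for the deterministic \sparsify\ step of~\cite{PP22}.
This is the task of finding a set $Z$ that induces $O(n)$ edges and contains a neighbor of every vertex outside $Z$ of degree at least $\Delta^{5/6}$, where $\Delta$ is the maximum degree.
\item A randomized linear memory MPC algorithm computes a 2-ruling set on each of these instances with probability at least $0.99$, using $O(1)$ rounds and $O(n)$ words.
\end{enumerate}
\end{theorem}
\begin{proof}
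The parameters satisfy~\eqref{eq:params} with $r+2$ in place of $r$.
Part 1 follows from Theorem~\ref{thm:board} and the simulation in Section~\ref{sec:models}.

For part 2, a spanning forest on the board determines one vertex in each component, and these vertices form an $\infty$-ruling set.
If $M\ge(100q)^6$, then every degree is at least $M/(100q)\ge M^{5/6}\ge\Delta^{5/6}$, so $Z$ dominates the graph.
Once $Z$ is on the board, the machines write $G[Z]$ in one more round, using $O(n\log n)$ bits.
An MIS of $G[Z]$ is a 2-ruling set of $G$, so Theorem~\ref{thm:board} applies again.

For part 3, let $d=M/q\ge\log^2n$, and let $f$ be the largest power of two that is at most $d/200$.
A leader independently draws $3\log n$ functions $V\to[f]$ from a pairwise independent family.
It sends their seeds to all machines, which takes $O(M\log n)=O(n)$ words.
Let $Z$ be the set of vertices that some function maps to $1$.
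For a fixed vertex and function, the number of neighbors mapped to $1$ has mean at least $2$ and variance at most its mean.
By Chebyshev's inequality it is zero with probability at most $1/2$.
So $Z$ dominates the graph with probability at least $1-n^{-2}$.
The expected number of edges of $G[Z]$ is at most $\mu=m(3\log n/f)^2=O(n\log^2n/d)=O(n)$.
The machines report how many of these edges they hold.
With probability at least $0.995$ the total is at most $200\mu$, and only then does the leader gather $G[Z]$ and output an MIS of it.
\end{proof}

\section{Future Work}
Some dependence on $r$ is necessary in Theorem~\ref{thm:board}.
With $n$ rounds, the greedy MIS algorithm costs only $O(n\log n)$ bits on the board, since each vertex is announced as dominated at most once.
It would be interesting to find the exact trade-off, and in particular the number of rounds at which $\ot(n)$ bits become enough for deterministic 2-ruling sets.
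In our instances the maximum degree may exceed the average by a factor of $q$, and we do not know whether the bound holds for exactly regular graphs.

\end{document}
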